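# Estimating Service Times from System Times: Toward Queue Calibration Without an Arrival Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the service-time distribution of a first-come, first-served queue can be estimated from consecutive system times when the arrivals are neither observed nor modeled. Consider a regular, identifiable family of service densities with a compact convex parameter set and with supports reaching down to zero. Let $N$ count the customers whose predecessor's system time is below a small threshold. We prove that mean squared error $O(1/N)$ is attainable uniformly over all arrival mechanisms, including state-dependent ones, if and only if no directional derivative of the log Laplace transform in the parameter is an entire function of exponential type zero. The parameters violating this condition form a closed nowhere dense set, which is empty for scale families. For a stable queue with renewal arrivals of unknown law, the parametric family can be dropped. If the service time has finite variance and a density bounded below on a suitable interval, its distribution function can be estimated uniformly at the square-root rate.

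## 1. Introduction

Calibrating a stochastic model from its output usually requires a model for every input, including inputs of no interest to the analyst. Peng et al. (2020) develop a simulation-based maximum likelihood estimator (MLE) for this task and apply it to the consecutive system times of a single-server queue. In one experiment, they generate data with Markov-modulated arrivals and fit a model with renewal arrivals. The fitted queue predicts system times well, but its service parameter is far from the true one, because it has absorbed the error in the arrival model.

This is acceptable for prediction, but not when the speed of the server is itself the quantity of interest. In this paper, we ask whether the arrival model is needed at all: *can the service law be recovered from the same data, at the usual rate, with nothing assumed about the arrivals?*

There is reason to doubt it. A system time is a service time plus an unobserved wait. Separating the two is a deconvolution problem with both factors unknown, and such problems can have logarithmic rates even when only a noise scale is sought (Butucea and Matias 2005). Two features of the queue change the answer. A customer never waits longer than the system time of the preceding customer, and service times are nonnegative. The first makes the transform of the wait an entire function of exponential type. The second prevents the service transform from being too small on average.

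Inference for queues is surveyed by Asanjarani et al. (2021). Basawa et al. (1996) study the MLE from waiting times in a fully parametric model. Goeva et al. (2019) compute bounds on input distributions compatible with output data. Fan and Glynn (2026) treat stochastic recursions whose inputs are observed. The nonparametric service-time estimators of Hansen and Pitts (2006), Ravner (2023), and Jacobovic and Kobzantsev (2026) use workload samples, a different observation scheme, and all assume Poisson arrivals. The last of these attains pointwise error $O(n^{-1/2}\log n)$ from $n$ samples by screening observations according to the preceding state, a device we also use. We know of no earlier rate for system-time data that dispenses with a specified arrival law.

Several of our ingredients come from other areas. Support restrictions identify a Gaussian noise level in Schwarz and Van Bellegem (2010), and entire transforms identify unknown noise for multivariate signals in Gassiat et al. (2022). Our growth estimate is a version of the logarithmic-integral argument of prediction theory, which goes back to Krein; see Levinson and McKean (1964). Our lower bound rests on the multiplier theorem of Beurling and Malliavin (1962). For renewal arrivals, we integrate by parts in the observed state, in the spirit of average derivative estimation (Powell et al. 1989) and of the density estimators of Peng et al. (2020).

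The contributions are as follows.

- For regular service families with support reaching zero, we give a necessary and sufficient condition for square-root estimation under arbitrary arrivals. When it holds, we obtain a finite-sample risk bound and confidence sets (Theorems 1 and 2).
- We show that the condition can fail only on a closed nowhere dense set of parameters, and never for a scale family (Theorem 3).
- For stable queues with unknown renewal arrivals, under a moment condition and a local lower bound on the service density, we estimate the whole service distribution function at the square-root rate (Theorem 4).

Section 2 formulates the problem, and Section 3 develops the theory. Section 4 treats lognormal and gamma service times, including the experiment described above. Section 5 concludes.

## 2. Problem Formulation

Let $A_t\ge0$ and $B_t$ be the interarrival and service times of customer $t$. Only the system times $Z_t$ are observed. They satisfy

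$$Z_t=W_t+B_t,\qquad W_t=\max(0,Z_{t-1}-A_t),\qquad Z_0=0. \tag{1}$$

We assume that $B_t$ has distribution $F$ and is independent of

$$\mathcal G_{t-1}=\sigma(A_1,\dots,A_t,B_1,\dots,B_{t-1}).$$

Any rule for generating the $A_t$ that respects this assumption is an *arrival mechanism*. It may be nonstationary, and it may react to the work in the system.

### 2.1. Parametric Service Times

Suppose $F=F_\theta$ with $\theta\in\Theta\subset\mathbb R^d$. Fix a threshold $L>0$. Let $\tau_1<\tau_2<\cdots$ be the indices $t$ with $Z_{t-1}\le L$, and call these customers *screened*. A screened customer waits at most $L$. Define the minimax risk

$$\mathrm{Risk}_N(L)=\inf_{\check\theta}\ \sup\ \mathbb E|\check\theta-\theta|^2 .$$

The infimum is over all estimators based on the full record $Z_1,\dots,Z_{\tau_N}$. The supremum is over $\theta\in\Theta$ and all mechanisms under which every $\tau_i$ is almost surely finite.

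**Example 1.** Let the service times be exponential. Then $Z_t-Z_{t-1}$ equals $B_t$ minus a nonnegative $\mathcal G_{t-1}$-measurable quantity. Given that it is positive, it has exactly the service distribution, whatever the arrivals. This argument uses memorylessness and does not apply to other laws.

Write $\tilde\nu(s)=\int e^{-sx}\nu(dx)$ for the Laplace transform of a measure or an integrable function, and put $\beta_\theta=\tilde F_\theta$. For functions on the imaginary axis, define

$$\|h\|^2=\int_{\mathbb R}|h(i\omega)|^2\frac{d\omega}{\pi(1+\omega^2)} .$$

Let $\mathcal P_L$ be the set of probability measures on $[0,L]$. Our estimator $\hat\theta_N$ is a minimizer over $\Theta$ of

$$D_N(\theta)=\min_{G\in\mathcal P_L}\big\|\hat\beta_N-\beta_\theta\tilde G\big\|,\qquad \hat\beta_N(s)=\frac1N\sum_{i=1}^N e^{-sZ_{\tau_i}}. \tag{2}$$

Because $\|\tilde\nu\|^2=\iint e^{-|x-y|}\nu(dx)\nu(dy)$ for a finite signed measure $\nu$, the inner problem is a convex quadratic program in $G$.

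### 2.2. Nonparametric Service Times

If $F$ is unrestricted, some assumption on the arrivals is unavoidable.

**Example 2.** Let $F$ be lognormal, $F_h(x)=\frac12F(x)+\frac12F(x-h)$, and $h=T^{-\gamma}$ with $\gamma>0$. Under $F$, choose $A_t$ so that $W_t=\min(Z_{t-1},h\xi_t)$, where the $\xi_t$ are fair Bernoulli variables. Under $F_h$, let nobody wait.

The first system times can be coupled to agree with probability $1-O(h)$. The next $T-1$ can then be coupled to agree unless some $B_t<h$, which has probability at most $TF(h)\to0$. Yet $\sup|F-F_h|$ is of order $h$. Since $\gamma$ is arbitrary, no polynomial rate holds uniformly over these service laws and all mechanisms.

Section 3.4 shows that renewal arrivals, of unknown law, remove this obstruction.

## 3. Theoretical Development

The following conditions are in force in Sections 3.1–3.3.

**Condition A.1.** *$\Theta$ is compact and convex with nonempty interior. Each $F_\theta$ has a density $f_\theta$ on $(0,\infty)$, and $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable into $L^2(0,\infty)$ on a neighborhood of $\Theta$.*

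**Condition A.2.** *The map $\theta\mapsto F_\theta$ is one-to-one on $\Theta$.*

**Condition A.3.** *$F_\theta(x)>0$ for all $x>0$ and $\theta\in\Theta$.*

Condition A.1 is the usual regularity of a parametric model. It makes $\theta\mapsto f_\theta$ continuously differentiable into $L^1$, with gradient $\ell_\theta f_\theta$ for a score $\ell_\theta\in L^2(F_\theta)$. Hence $\beta_\theta(s)$ is continuously differentiable in $\theta$, uniformly over $\operatorname{Re}s\ge0$. For $v\in\mathbb R^d$, define

$$R_{\theta,v}(s)=v\cdot\nabla_\theta\log\beta_\theta(s),\qquad s>0 .$$

An entire function $h$ has *type at most $a$* if $|h(s)|=O(e^{(a+\epsilon)|s|})$ for every $\epsilon>0$.

**Definition.** A vector $v\ne0$ is a *generalized shift* at $\theta$ if $R_{\theta,v}$ extends to an entire function of type zero. A parameter having a generalized shift is *exceptional*.

A location parameter gives $R=-s$, and a direction with zero Fisher information gives $R=0$.

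### 3.1. Upper Bound

For $x\neq0$, put

$$P_{x+iy}(d\omega)=\frac{|x|\,d\omega}{\pi\,(x^2+(\omega-y)^2)} .$$

We use the classical Poisson inequality (Boas 1954, Section 6.5). If $h$ is entire of type at most $a$ and $\int\log^+|h(i\omega)|P_1(d\omega)<\infty$, then

$$\log|h(x+iy)|\le a|x|+\int\log|h(i\omega)|\,P_{x+iy}(d\omega). \tag{3}$$

Inequality (3) also holds, with $a=0$ and $x>0$, when $h$ is bounded and continuous on $\operatorname{Re}s\ge0$ and analytic inside.

Let $\lambda(r)=\sup_\Theta\log(1/\beta_\theta(r))$. For every $x>0$ we have $\beta_\theta(r)\ge e^{-rx}F_\theta(x)$, and $\inf_\Theta F_\theta(x)>0$ by compactness. Thus $\lambda(r)=o(r)$ as $r\to\infty$.

**Lemma 1.** *Let $h$ be entire of type at most $a$. For $r>0$,*

$$\max_{|s|\le r}\log|h(s)|\le 2ar+68\int\log^+|h(i\omega)|\,P_r(d\omega). \tag{4}$$

*If $\|\beta_\theta h\|\le M$ for some $\theta\in\Theta$, then the integral is finite, and for $r\ge1$,*

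$$\max_{|s|\le r}\log|h(s)|\le 2ar+34\log(1+rM^2)+68\lambda(r). \tag{5}$$

**Proof.** For (4), we may rescale to $r=1$ and assume the integral is finite. For $0<|x|\le2$,

$$\int_{-2}^{2}\frac{|x|\,dy}{\pi(x^2+(\omega-y)^2)}\le\frac{17}{1+\omega^2}.$$

Indeed, the left side is at most $1$, and it is at most $32/(\pi\omega^2)$ when $|\omega|>4$.

If $|s|\le1$, then $\log|h(s)|$ is at most its average over the unit disc centered at $s$. This disc lies in the square $|x|,|y|\le2$. Apply (3) with $\log^+$ on the right, integrate the Poisson term over the square, and divide by $\pi$. This gives (4).

For (5), note that on the imaginary axis

$$\log^+|h|\le\tfrac12\log(1+|\beta_\theta h|^2)+\log(1/|\beta_\theta|).$$

Since $dP_r/dP_1\le r$, Jensen's inequality bounds the $P_r$-integral of the first term by $\frac12\log(1+rM^2)$. Applying (3) to $\beta_\theta$ bounds that of the second by $\lambda(r)$. □

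**Theorem 1.** *Assume Conditions A.1–A.3 and one of the following.*

*(a) $\Theta$ has no exceptional point, and $L\le L_0$, where $L_0>0$ is a sufficiently small constant depending only on the family.*

*(b) No $R_{\theta,v}$ with $v\neq0$ extends to a real-analytic function on $\mathbb R$, and $F_\theta*G=F_{\theta'}*G'$ with $G,G'\in\mathcal P_L$ implies $\theta=\theta'$.*

*Then there is $\kappa>0$, depending only on the family and $L$, such that*

$$\|\beta_\theta\tilde G-\beta_{\theta'}\tilde G'\|\ge\kappa|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta,\ G,G'\in\mathcal P_L . \tag{6}$$

*For every $\theta\in\Theta$, every mechanism with all $\tau_i$ finite, and every $N\geq1$,*

$$\mathbb E|\hat\theta_N-\theta|^2\le\frac4{\kappa^2N},\qquad \mathbb E\sup_{n\ge N}|\hat\theta_n-\theta|^2\le\frac{64}{\kappa^2N}. \tag{7}$$

*For $0<\alpha<1$, the set $\{\theta':D_N(\theta')\le(\alpha N)^{-1/2}\}$ contains $\theta$ with probability at least $1-\alpha$ and has diameter at most $2\kappa^{-1}(\alpha N)^{-1/2}$.*

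**Proof.** Put $L_n=1/n$ in case (a) and $L_n=L$ in case (b). If (6) is false, there are $\theta_n\neq\theta_n'$ and $G_n,G_n'\in\mathcal P_{L_n}$ such that, with $\epsilon_n=|\theta_n-\theta_n'|$,

$$\|\beta_{\theta_n}\tilde G_n-\beta_{\theta_n'}\tilde G_n'\|\le\epsilon_n/n .$$

Along a subsequence, $\theta_n\to\theta$, $\theta_n'\to\theta'$, $(\theta_n-\theta_n')/\epsilon_n\to v\neq0$, and $G_n\to G$, $G_n'\to G'$ weakly. By bounded convergence, $F_\theta*G=F_{\theta'}*G'$. In case (a), $G=G'=\delta_0$. In either case, $\theta=\theta'$.

The function $h_n=(\tilde G_n'-\tilde G_n)/\epsilon_n$ is entire of type at most $L_n$, and

$$\beta_{\theta_n}h_n=\tilde G_n'\,\frac{\beta_{\theta_n}-\beta_{\theta_n'}}{\epsilon_n}-\frac{\beta_{\theta_n}\tilde G_n-\beta_{\theta_n'}\tilde G_n'}{\epsilon_n}\ \longrightarrow\ \tilde G'\,v\cdot\nabla\beta_\theta$$

in the norm $\|\cdot\|$. In particular, $\|\beta_{\theta_n}h_n\|$ is bounded. By (5) and Montel's theorem, a further subsequence of $h_n$ converges locally uniformly to an entire function $h$.

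It follows that $\beta_\theta h=\tilde G'\,v\cdot\nabla\beta_\theta$ on the imaginary axis. Both sides are analytic in the right half-plane and continuous on its closure. By Schwarz reflection, they agree throughout it. Hence

$$h=\tilde G'R_{\theta,v}\quad\text{on }(0,\infty).$$

In case (a), $\tilde G'=1$, and $h$ inherits (5) with $a=0$. It therefore has type zero, so $v$ is a generalized shift. In case (b), $\tilde G'$ is positive and analytic on $\mathbb R$, so $h/\tilde G'$ extends $R_{\theta,v}$ to $\mathbb R$. Both conclusions are excluded, which proves (6).

Now let $\theta$ be the true parameter, and define

$$M_N(s)=\sum_{i=1}^Ne^{-sW_{\tau_i}}\big(e^{-sB_{\tau_i}}-\beta_\theta(s)\big).$$

The event $\{\tau_i=t\}$ and the variable $W_t$ are $\mathcal G_{t-1}$-measurable. Thus $M_N$ is a martingale in the Hilbert space with norm $\|\cdot\|$. Each increment has mean squared norm $1-\|\beta_\theta\|^2$, so $\mathbb E\|M_N\|^2\le N$.

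The empirical distribution of $W_{\tau_1},\dots,W_{\tau_N}$ belongs to $\mathcal P_L$. Using it in (2) gives $D_N(\theta)\le\|M_N\|/N$. By (6),

$$\kappa|\hat\theta_N-\theta|\le D_N(\hat\theta_N)+D_N(\theta)\le2\|M_N\|/N .$$

This proves the first bound in (7). Doob's inequality on the blocks $2^jN\le n<2^{j+1}N$ gives $\mathbb E\sup_{n\ge N}\|M_n\|^2/n^2\le16/N$, which proves the second. The coverage follows from Chebyshev's inequality, and the diameter bound follows from (6). □

**Remark 1.** The proof uses (1) only through the facts that $W_t$ is determined by the past and $0\le W_t\le Z_{t-1}$. These also hold in a first-come, first-served queue with several identical servers, because a waiting customer starts service no later than the preceding customer's departure. Theorem 1 therefore applies when the number of servers is unknown.

### 3.2. Lower Bound

We next show that the waits can imitate a generalized shift. The theorem of Beurling and Malliavin (1962) states the following. If $R$ is entire of finite type and $\int\log^+|R(i\omega)|P_1(d\omega)<\infty$, then for every $a>0$ there is a nonzero entire function $\psi$ of type at most $a$ with $|\psi|\le1$ and $|\psi R|\le1$ on the imaginary axis.

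We need a multiplier that is close to the transform of a probability density.

**Lemma 2.** *Let $R$ be entire of type zero and real on $\mathbb R$, with $\int\log^+|R(i\omega)|P_1(d\omega)<\infty$. For each $\epsilon>0$, there is a continuous probability density $\rho$ supported in $[0,\epsilon]$ with the following property. For every $\eta>0$, there are real continuous functions $\nu,\zeta$ supported in $[0,\epsilon]$ such that*

$$\sup|\nu-\rho|\le\eta,\qquad\tilde\nu R=\tilde\zeta .$$

**Proof.** Put $U(y)=\int\log^+|R(i\omega)|P_{1+iy}(d\omega)$. Applying (4) to $R(iy+\cdot)$ gives

$$\log|R(iy+ik)|\le68\,U(y),\qquad -1\le k\le1 .$$

Take the multiplier $\psi$ with $a=\epsilon/204$. On the imaginary axis, $\log|\psi|\le-\log^+|R|$. Hence (3) gives $\log|\psi(1+iy)|\le a-U(y)$. Consequently, both $|\psi(1+iy)|^{68}$ and $|\psi(1+iy)|^{68}|R(iy+ik)|$ are at most $e^{68a}$.

Choose a nonzero smooth function $\chi$ supported in $[\epsilon/3,2\epsilon/3]$, and put

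$$Q(s)=\psi(1+s)^{68}\,\tilde\chi(s).$$

The functions $Q(s)$ and $Q(s-ik)R(s)$ decrease rapidly on the imaginary axis. After multiplication by $e^{\epsilon s/2}$, they have type at most $\epsilon/3+\epsilon/6=\epsilon/2$. By the Paley–Wiener theorem, they are the transforms of continuous functions $\nu_0\ne0$ and $\zeta_k$ supported in $[0,\epsilon]$. Note that $Q(s-ik)$ is the transform of $e^{ikx}\nu_0(x)$.

The span of $\{e^{ikx}:|k|\le1\}$ is dense in $C[0,\epsilon]$, because a measure annihilating it has an entire transform that vanishes on a segment. Put $\rho=|\nu_0|^2/\int|\nu_0|^2$. Approximating $\overline{\nu_0}/\int|\nu_0|^2$, we find $p$ in this span with $\sup|p\nu_0-\rho|\le\eta$.

Let $\nu$ be the real part of $p\nu_0$, and let $\zeta$ be the real part of the corresponding linear combination of the $\zeta_k$. The identity $\tilde\nu R=\tilde\zeta$ holds on $\mathbb R$, where $R$ is real, and hence everywhere. □

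**Theorem 2.** *Under Conditions A.1–A.3, if $\Theta$ contains an exceptional point, then $N\cdot\mathrm{Risk}_N(L)\to\infty$ for every $L>0$.*

**Proof.** Let $v$ be a generalized shift at $\theta^*$. Choose $v_0$ with $\theta^*+v_0$ interior to $\Theta$. Rescale $v$ so that $\theta^*+v_1\in\Theta$, where $v_1=v_0+v$. Fix $c>0$, and put

$$\delta=c/\sqrt N,\qquad\theta_j=\theta^*+\delta v_j,\quad j=0,1 .$$

By convexity, both parameters lie in $\Theta$ for large $N$. Write $f=f_{\theta^*}$, $\ell=v\cdot\ell_{\theta^*}$, $I=\int\ell^2f$, and $R=R_{\theta^*,v}$.

*Waiting-time densities.* The function $\beta_{\theta^*}R$ is the transform of $\ell f$, so it is bounded on the imaginary axis. By Lemma 1, $R$ satisfies the hypotheses of Lemma 2. For $\epsilon\le L/2$ and $\eta<1$, to be chosen later, we obtain $\rho,\nu,\zeta$ with

$$(\ell f)*\nu=f*\zeta,\qquad\int\zeta=\tilde\nu(0)R(0)=0. \tag{8}$$

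Define

$$g_0=(1-\eta)\rho+\frac\eta\epsilon\mathbf 1_{[0,\epsilon]},\qquad g_1=g_0-\delta\zeta,\qquad p_j=f_{\theta_j}*g_j .$$

These are probability densities for small $\delta$. On $[0,\epsilon]$ we have $g_0\ge\eta/\epsilon$ and $|g_0-\nu|\le\eta(\sup\rho+1/\epsilon+1)$. Thus $\int(g_0-\nu)^2/g_0\le C_\epsilon\eta$, with $C_\epsilon$ independent of $\eta$.

Let $B$ and $X$ be independent with densities $f$ and $g_0$. The paths $\delta\mapsto f_{\theta_j}(b)g_j(x)$, $j=0,1$, start at the law of $(B,X)$ and are differentiable in quadratic mean. Their scores differ by $\ell(B)-\zeta(X)/g_0(X)$.

Such differentiability passes to the law of $B+X$, with each score replaced by its conditional expectation (Van der Vaart 2000, Lemma 25.34). By (8),

$$\mathbb E\Big[\ell(B)-\frac{\zeta(X)}{g_0(X)}\,\Big|\,B+X\Big]=\mathbb E\Big[\ell(B)\,\frac{g_0(X)-\nu(X)}{g_0(X)}\,\Big|\,B+X\Big].$$

The second moment of the right side is at most $IC_\epsilon\eta$. Writing $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, we conclude that

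$$H^2(p_0,p_1)\le\tfrac14IC_\epsilon\eta\,\delta^2+o(\delta^2),\qquad H^2(f_{\theta_0},f_{\theta_1})=\tfrac14I\delta^2+o(\delta^2). \tag{9}$$

*Two queues.* In queue $j$, the service parameter is $\theta_j$. If $Z_{t-1}\ge\epsilon$, draw $X_t$ from $g_j$ and set $A_t=Z_{t-1}-X_t$, so that $W_t=X_t$. Otherwise set $A_t=Z_{t-1}$, so that $W_t=0$.

The output can be generated from two independent i.i.d. lists, with densities $p_j$ and $f_{\theta_j}$. Take $Z_t$ to be the next unused entry of the first list if $Z_{t-1}\ge\epsilon$, and of the second list otherwise. This rule does not depend on $j$.

Put $q=\inf_\Theta F_\theta(L/2)>0$ and $\bar q=\sup_\Theta F_\theta(\epsilon)$. Given the past, $Z_t\le L$ with probability at least $q$, and $Z_t<\epsilon$ with probability at most $\bar q$. Hence $\mathbb E\tau_N\le N/q$. Let

$$T=\lceil16N/q\rceil,\qquad n=\lceil16(1+T\bar q)\rceil .$$

By Markov's inequality, with probability at least $7/8$ the record up to $\tau_N$ uses at most $T$ entries of the first list and $n$ entries of the second. The total variation distance between the two records is therefore at most

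$$\tfrac14+\big[TH^2(p_0,p_1)+nH^2(f_{\theta_0},f_{\theta_1})\big]^{1/2}.$$

By (9), the bracket has limit superior at most $4c^2I(C_\epsilon\eta+16\bar q)/q$. By Dini's theorem, $\bar q\to0$ as $\epsilon\to0$. Choose first $\epsilon$ and then $\eta$ to make this bound less than $1/16$.

For large $N$, the total variation distance is then at most $1/2$. The two-point testing bound gives

$$\mathrm{Risk}_N(L)\ge\frac{|\theta_1-\theta_0|^2}{16}=\frac{c^2|v|^2}{16N}.$$

Since $c$ is arbitrary, the theorem follows. □

Together, Theorems 1 and 2 show that, under Conditions A.1–A.3, *$\mathrm{Risk}_N(L)=O(1/N)$ for some $L>0$ if and only if $\Theta$ has no exceptional point.*

### 3.3. Exceptional Parameters

Exceptional parameters exist even when the Fisher information is positive.

**Example 3.** Let $X$ be gamma distributed with shape 3 and density $f$. For $\theta\in[-1,0]$, let $F_\theta$ be the law of $X+\theta$ conditioned to be positive. Condition A.1 holds because $\sqrt f$, extended by zero, has a square-integrable weak derivative. Condition A.2 holds because the hazard rate of $X$ is strictly increasing, and Condition A.3 is clear. At $\theta=0$, the derivative of $f_\theta$ is $-f'$. Thus $R_{0,1}(s)=-s$, and $0$ is exceptional.

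They cannot, however, fill an open set.

**Theorem 3.** *Under Conditions A.1–A.3, the exceptional parameters form a closed nowhere dense subset of $\Theta$. For a scale family $F_\theta(x)=F_0(e^{-\theta}x)$, there are none.*

**Proof.** Let $V_\theta$ be the linear space consisting of $0$ and the generalized shifts at $\theta$. For $v\in V_\theta$ with $|v|\le1$, the norm $\|\beta_\theta R_{\theta,v}\|$ is bounded by a constant independent of $\theta$ and $v$. By (5),

$$\max_{|s|\le r}\log|R_{\theta,v}(s)|\le o(r),\quad\text{uniformly in such }(\theta,v). \tag{10}$$

For $s>0$, $R_{\theta,v}(s)$ is continuous in $(\theta,v)$. By (10) and Vitali's theorem, the set $\{(\theta,v):v\in V_\theta,\ |v|\le1\}$ is closed. On this set, $R_{\theta,v}$ varies continuously in the topology of locally uniform convergence. Restricting to $|v|=1$ and projecting shows that the exceptional set is closed.

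Suppose it contains a nonempty open set. Since $\dim V_\theta$ is upper semicontinuous, it attains its minimum over that set on an open subset $O$. On $O$, the orthogonal projection $\Pi_\theta$ onto $V_\theta$ is continuous, because its rank is constant and the graph of $V_\theta$ is closed.

Fix $\theta_0\in O$ and a unit vector $u\in V_{\theta_0}$. Peano's theorem gives a continuously differentiable curve in $O$ with $\theta(0)=\theta_0$ and $\theta'(t)=\Pi_{\theta(t)}u$. Since $\theta'(0)=u$, we have $\theta_1=\theta(t_1)\neq\theta_0$ for some $t_1>0$. By (10),

$$\Phi(s)=\int_0^{t_1}R_{\theta(t),\theta'(t)}(s)\,dt$$

is entire of type zero. It equals $\log\beta_{\theta_1}-\log\beta_{\theta_0}$ on $(0,\infty)$, so $\beta_{\theta_1}=e^{\Phi}\beta_{\theta_0}$ on the right half-plane.

The two transforms thus have the same zeros there. Dividing by the Blaschke product of these zeros gives functions $e^{\Phi_0}$ and $e^{\Phi_1}$, with $\Phi_j$ analytic and $\operatorname{Re}\Phi_j\le0$. By Carathéodory's inequality, each $\Phi_j$ is $O(|s|^2)$ on the line $\operatorname{Re}s=1$. So is $\Phi$, which differs from $\Phi_1-\Phi_0$ by a constant.

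An entire function of type zero with polynomial growth on a line is a polynomial, by the Phragmén–Lindelöf principle. But $|\Phi(r)|\le\lambda(r)=o(r)$ for $r>0$, so $\Phi$ is constant. As $\Phi(0)=0$, we obtain $F_{\theta_0}=F_{\theta_1}$, contrary to Condition A.2.

For a scale family, $R_{\theta,1}(s)=R_{\theta',1}(e^{\theta-\theta'}s)$. Either every parameter is exceptional or none is, and the first case has just been excluded. □

Thus, in every family satisfying Conditions A.1–A.3, each point of an open dense set has a neighborhood on which Theorem 1(a) applies.

### 3.4. Renewal Arrivals

We now drop Conditions A.1–A.3 and observe $Z_1,\dots,Z_T$. Let $(A,B)$ denote a generic input pair.

**Condition A.4.** *The $A_t$ are i.i.d. and independent of the service times, $\mathbb EB<\mathbb EA$, and $\mathbb EB^2<\infty$.*

**Condition A.5.** *A bounded interval $J=[l,l']\subset[0,\infty)$ with $l<l'$ is given such that $\mathbb P(A>l)>0$ and $F$ has a density at least $f_{\min}>0$ on $J$.*

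Under Condition A.4, the requirement $\mathbb P(A>l)>0$ is automatic if $l\le\mathbb EB$. Neither input law needs to be smooth.

Fix a Lipschitz function $w$ that is positive inside $J$ and vanishes at its endpoints. Divide $J$ into $K=\lceil T^{2/3}\rceil$ bins $[z_k,z_{k+1})$ of length $\Delta$, and put

$$w_k=\int_{z_k}^{z_{k+1}}w(z)\,dz,\qquad d_k=w(z_{k+1})-w(z_k).$$

Let $Y_{kj}$ be the system time that follows the $j$th visit of $(Z_t)$ to bin $k$. For $0\le b\le\infty$, define

$$S_m(b)=\frac1m\sum_{j=1}^m\sum_k\big[w_k\mathbf 1\{Y_{kj}\le b\}+d_k\min(Y_{kj},b)\big].$$

Let $\hat m$ be the smallest number of visits to a bin before time $T$. The estimator is $\hat F_T(b)=S_{\hat m}(b)/S_{\hat m}(\infty)$, taken to be zero if it is undefined.

**Theorem 4.** *Under Conditions A.4 and A.5,*

$$\sup_b|\hat F_T(b)-F(b)|=O_P(T^{-1/2}).$$

**Proof.** Put $y(z)=\max(0,z-A)+B$. Almost everywhere, the derivative of $\min(y(z),b)$ is $\mathbf 1\{z>A\}\mathbf 1\{y(z)\le b\}$. Also, $y(z)=B$ for $z\le A$. Integration by parts gives the pathwise identity

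$$\int_J\big[w(z)\mathbf 1\{y(z)\le b\}+w'(z)\min(y(z),b)\big]dz=\mathbf 1\{B\le b\}\int_Jw(z)\mathbf 1\{z\le A\}\,dz. \tag{11}$$

Its expectation is $c_wF(b)$, where $c_w=\int_Jw(z)\mathbb P(A\ge z)\,dz>0$. The arrival law enters only through this constant. It suffices to show that $S_{\hat m}(b)-c_wF(b)=O_P(T^{-1/2})$ uniformly over $0\le b\le\infty$. Below, $C$ denotes constants independent of $T$ and $m$.

*Number of visits.* By stability, the long-run fraction of customers who do not wait is positive (Loynes 1962). The service times of these customers are i.i.d. with law $F$ and equal their system times. Each falls in a given bin with probability at least $f_{\min}\Delta$. In particular, every bin is visited infinitely often.

A binomial tail bound and a union bound over the $K$ bins show that $\mathbb P(\hat m\ge m_0)\to1$, where $m_0=\lceil c'T/K\rceil$ for some $c'>0$.

*Reduction to independent variables.* Construct the chain from independent i.i.d. lists of input pairs, one for each bin and one for all other states. At each step, use the next unused pair from the list of the current state. Let $y_{kj}(\cdot)$ be the function $y$ formed from the $j$th pair for bin $k$. These functions are i.i.d., nondecreasing, and 1-Lipschitz, and

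$$y_{kj}(z_k)\le Y_{kj}\le y_{kj}(z_{k+1}).$$

Define $S_m^+$ and $S_m^-$ by replacing $Y_{kj}$ in $S_m$ with $y_{kj}(z_k)$ and $y_{kj}(z_{k+1})$, respectively. Then

$$S_m^--C\Delta\le S_m\le S_m^++C\Delta .$$

The indicator on the left side of (11) changes value in at most one bin, and $\min(y(z),b)$ changes by at most $\Delta$ in each bin. Therefore

$$|\mathbb ES_m^\pm(b)-c_wF(b)|\le C\Delta .$$

*Fluctuations.* Each $S_m^\pm$ is $1/m$ times a sum of $mK$ independent terms. Symmetrize with independent signs $\sigma_i$, condition on the inputs, and list the substituted values $y_i$ in increasing order.

The indicator part is then a partial sum of $\sigma_iw_{k(i)}$. The other part is $\sum_i\sigma_id_{k(i)}y_i\min(1,b/y_i)$, whose last factors are nonincreasing and lie in $[0,1]$. By Abel summation, it is bounded by the largest absolute partial sum of $\sigma_id_{k(i)}y_i$.

Since $|w_k|,|d_k|\le C/K$ and $\mathbb Ey_i^2\le\mathbb E(l'+B)^2$, Doob's inequality gives

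$$\mathbb E\sup_b|S_m^\pm(b)-\mathbb ES_m^\pm(b)|^2\le\frac C{mK}.$$

For fixed $K$, $S_m^\pm$ is an average of $m$ i.i.d. functions of $b$. The supremum norm of its centered version is thus a reversed submartingale in $m$. A second application of Doob's inequality yields

$$\mathbb E\sup_{m\ge m_0}\sup_b|S_m^\pm(b)-\mathbb ES_m^\pm(b)|^2\le\frac C{m_0K}\le\frac CT .$$

Because $\Delta=O(T^{-2/3})$, the result follows. □

The rate in Theorem 4 is the one attainable when the service times themselves are observed.

## 4. Applications

We verify Theorem 1(b) for two standard families, so that every threshold $L$ can be used. In each case, $\Theta$ is any compact convex set with nonempty interior in the usual parameter space, and Conditions A.1–A.3 hold.

### 4.1. Gamma Service Times

With shape $\alpha$ and rate $\gamma$, we have $\beta_\theta(s)=(\gamma/(\gamma+s))^\alpha$ and

$$R_{\theta,v}(s)=v_1\log\frac\gamma{\gamma+s}+v_2\alpha\Big(\frac1\gamma-\frac1{\gamma+s}\Big).$$

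This is unbounded as $s\downarrow-\gamma$ unless $v=0$.

If $F_\theta*G=F_{\theta'}*G'$, then $\beta_\theta/\beta_{\theta'}=\tilde G'/\tilde G$ for $s>-\min(\gamma,\gamma')$. The right side has a finite positive limit at the endpoint. The left side has one only if $\theta=\theta'$.

### 4.2. Lognormal Service Times

Let $\theta=(\mu,\sigma)$, with moments $m_k=\exp(k\mu+k^2\sigma^2/2)$. Suppose $R_{\theta,v}$ is analytic at zero. Its constant term vanishes, and its $j$th Taylor coefficient is at most $C^j$ in modulus for some $C$.

Compare $k$th right derivatives at zero in $v\cdot\nabla\beta_\theta=R_{\theta,v}\beta_\theta$. This gives

$$|v_1k+v_2\sigma k^2|\le\sum_{j=1}^k(Ck)^j\frac{m_{k-j}}{m_k}\le\sum_{j=1}^k\big(Ck\,e^{-\mu-\sigma^2k/2}\big)^j\longrightarrow0$$

as $k\to\infty$. Hence $v=0$.

If $F_\theta*G=F_{\theta'}*G'$ with $G,G'\in\mathcal P_L$, the quantile functions of $F_\theta$ and $F_{\theta'}$ differ by at most $L$. Then $e^{\mu+\sigma x}-e^{\mu'+\sigma'x}$ is bounded in $x$, which forces $\theta=\theta'$.

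### 4.3. Markov-Modulated Arrivals

Suppose the interarrival times are stationary, ergodic, and independent of the service times, with $\mathbb EA>\mathbb EB$. A positive fraction of customers do not wait (Loynes 1962), and a fraction $F_\theta(L)$ of those have system time at most $L$. The number $N_T$ of screened customers among the first $T$ therefore grows linearly. Whenever Theorem 1 applies, the maximal bound in (7) gives

$$\hat\theta_{N_T}-\theta=O_P(T^{-1/2}).$$

The misspecification experiment of Peng et al. (2020, Section 4.2.2) has lognormal service with mean $e^{1/2}$. Its Markov-modulated interarrival times have mean $(e^{1/2}+e^{5/2})/2$. Estimator (2) thus recovers the true service parameter in that experiment at rate $T^{-1/2}$. It uses no information about the arrivals, and it estimates $\sigma$ as well.

## 5. Conclusions

For regular service families with support reaching zero, generalized shifts are the only obstruction to square-root estimation without an arrival model, and they occur only on a closed nowhere dense set. Under Conditions A.4 and A.5, renewal arrivals of unknown law permit the same rate without a parametric service model.

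These results concern rates. The constants $\kappa$ and $L_0$ come from a compactness argument, although the coverage of the confidence sets does not depend on them. We have not established efficiency or studied numerical performance. The lower bounds in Theorem 2 and Example 2 use state-dependent arrivals. The nonparametric rate for arrivals that are serially dependent but independent of the service times remains open.

## References

Asanjarani A, Nazarathy Y, Taylor P (2021) A survey of parameter and state estimation in queues. *Queueing Systems* 97:39–80.

Basawa IV, Bhat UN, Lund R (1996) Maximum likelihood estimation for single server queues from waiting time data. *Queueing Systems* 24:155–167.

Beurling A, Malliavin P (1962) On Fourier transforms of measures with compact support. *Acta Math.* 107:291–309.

Boas RP (1954) *Entire Functions* (Academic Press, New York).

Butucea C, Matias C (2005) Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11(2):309–340.

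Fan L, Glynn PW (2026) Statistical inference for Markov chains with known structure. Preprint, arXiv:2612.43484.

Gassiat E, Le Corff S, Lehéricy L (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50(1):303–323.

Goeva A, Lam H, Qian H, Zhang B (2019) Optimization-based calibration of simulation input models. *Oper. Res.* 67(5):1362–1382.

Hansen MB, Pitts SM (2006) Nonparametric inference from the M/G/1 workload. *Bernoulli* 12(4):737–759.

Jacobovic R, Kobzantsev B (2026) Nonparametric inference from possibly unstable M/G/1 workload observations. Preprint, arXiv:2607.08472.

Levinson N, McKean HP (1964) Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise. *Acta Math.* 112:99–143.

Loynes RM (1962) The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58(3):497–520.

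Peng Y, Fu MC, Heidergott B, Lam H (2020) Maximum likelihood estimation by Monte Carlo simulation: Toward data-driven stochastic modeling. *Oper. Res.* 68(6):1896–1912.

Powell JL, Stock JH, Stoker TM (1989) Semiparametric estimation of index coefficients. *Econometrica* 57(6):1403–1430.

Ravner L (2023) Nonparametric estimation of the job-size distribution for an M/G/1 queue with Poisson sampling. Preprint, arXiv:2307.10116.

Schwarz M, Van Bellegem S (2010) Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.* 80:236–241.

Van der Vaart AW (2000) *Asymptotic Statistics* (Cambridge University Press, Cambridge, UK).
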